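# Sharp dependence on the mobility in preconditioned gradient methods for the stationary Cahn–Hilliard equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a nearly degenerate mobility affects the outer iteration of the perturbed preconditioned gradient descent (PPGD) method of Park, Salgado and Wise, applied to the periodic stationary Cahn–Hilliard equation in dimension $d\in\{2,3\}$. Let the mobility be $\sqrt{g^2+\delta^2}$, with $g\not\equiv0$ smooth. The rate is independent of $\delta$ if and only if $\{g\ne0\}$ is connected and, at each zero of $g$ with vanishing Hessian, the quartic Taylor term depends on three variables. Otherwise, gradient descent with exact gradients, a constant step and any translation invariant preconditioner needs at least order $\log(1/\delta)$ iterations per digit. We also find the limit of acceleration. Consider methods that keep the preconditioner of PPGD, solve the inner problems exactly, and combine preconditioned directions with bounded coefficients. Over all mobilities with values in $[\delta,1]$, their optimal step count is $\delta^{-d/(2d+4)}$, up to logarithmic factors.

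## 1. Introduction

### 1.1. Problem of interest

Let $\Omega$ be the unit torus of dimension $d\in\{2,3\}$, and let $\mathbb H$ be the space of mean-zero functions in $H^1(\Omega)$. Given $f\in L^2$, $u_\star\in\mathbb H$ and a mobility $M$, write $\Delta_M=\nabla\cdot(M\nabla\,\cdot\,)$. The stationary Cahn–Hilliard (CH) equation asks for the minimizer $u\in\mathbb H$ of
$$G(v)=\tfrac12\big((-\Delta_M)^{-1}(v-u_\star),v-u_\star\big)+\tfrac14\|v\|_{L^4}^4+\tfrac12\|\nabla v\|^2-(f,v).$$
The PPGD method of [15] computes it by
$$v_{k+1}=v_k-\beta\mathcal L^{-1}(G'(v_k)+\eta_k),\qquad \mathcal L=\lambda(-\Delta)^{-1}+\gamma-\Delta. \tag{1.1}$$
Here $\lambda>0$ and $\gamma\ge0$ are fixed, and $\eta_k$ is the error left by an inner iteration for $(-\Delta_M)^{-1}$. Since $\mathcal L$ has constant coefficients, it is inverted by the fast Fourier transform.

The analysis in [15] requires $\beta=O(\inf M)$, and its experiments suggest that this is far too cautious. They use
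$$M_\delta=\sqrt{g^2+\delta^2} \tag{1.2}$$
with $g=1-u_\star^2$ and $\beta=1$. The outer convergence histories for $\delta=10^{-1},10^{-2},10^{-3}$ are nearly identical, which the authors take as a sign that the mobility only burdens the inner loop. We ask when this is true, and how much another preconditioner or acceleration can achieve when it is false.

### 1.2. Literature

Splitting off a constant coefficient operator is a standard way to treat variable mobility in Fourier codes [17]. For convergence theory of CH and related solvers, see [3, 8] and, for a logarithmic potential, [18]. For (1.1), the only bound we know is that of [15], which gives $O(1/\delta)$ outer iterations per digit. The spectrum of the inner, Laplacian preconditioned, operator is studied in [9].

Our question reduces to a weighted Poincaré inequality. Such inequalities have capacitary characterizations [13] and are well understood for Muckenhoupt weights [7], but our weights $|g|$ need not lie in that class. The role of connectivity is familiar from domain decomposition with high contrast [11, 16]. We use the vector field method for Hardy inequalities [14] and a scaled form of Glaeser's inequality [10]. To our knowledge, the resulting criterion for all smooth $g$ is new.

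That conjugate gradients can remove outlying eigenvalues at one step each is classical [2]. Matching lower bounds for general matrices appear in [6], and our choice of a worst initial vector is that of [12]. The difficulty here is to realize a bad spectrum by a scalar mobility with prescribed bounds. We use weakly coupled cells, in the spirit of [5], and Agmon estimates [1].

Our results have three limitations. Like the analysis of [15], they concern the continuous problem, and we do not track constants. The lower bounds count outer steps with exact inner solves. They do not cover variable coefficient preconditioners.

### 1.3. Summarized contributions

1. We show that one number, $\Lambda(M)$, controls the outer rate. PPGD needs $O(1+\Lambda(M))$ iterations per digit. If $M$ is bounded below on a fixed ball, no translation invariant preconditioner and constant step size improve on this order (Theorems 3.1 and 3.2).

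2. For (1.2) with smooth $g\not\equiv0$, we give a necessary and sufficient condition for a rate independent of $\delta$ (Theorem 4.4). When it fails, the count grows at least like $\log(1/\delta)$. We also find the worst growth for each order of vanishing of $g$ (Proposition 4.5).

3. We prove that the datum of [15] is on the boundary of the good regime. At fixed accuracy, both its outer and its inner counts can be bounded independently of $\delta$. If it is multiplied by any factor larger than one, every fixed step size is linearly unstable for small $\delta$ (Section 6).

4. We determine how far acceleration can go with the preconditioner $\mathcal L$ and exact inner solves. For span methods with bounded coefficients and mobilities in $[\delta,1]$, the optimal count is $\delta^{-1/4}$ if $d=2$ and $\delta^{-3/10}$ if $d=3$, up to logarithms (Theorems 5.2 and 5.4). The usual accelerated bound is $\delta^{-1/2}$.

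### 1.4. Organization

Section 2 fixes notation. Section 3 relates the rate to $\Lambda(M)$, and Section 4 estimates $\Lambda(M_\delta)$. Section 5 treats acceleration. Section 6 returns to the experiment of [15].

## 2. Preliminaries

The $L^2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. A *mobility* is a measurable function bounded above and below by positive constants. A *preconditioner* is a bounded, symmetric, coercive operator $\mathcal Q:\mathbb H\to\mathbb H^*$. It induces the norm $\|\cdot\|_{\mathcal Q}$ and the dual norm $\|\cdot\|_{\mathcal Q^{-1}}$. Inequalities between operators refer to quadratic forms.

Throughout, $0<\delta\le1/2$. The constants $c,C>0$ may depend on $d,\lambda,\gamma,f,u_\star$ and $g$, but not on $\delta$ or otherwise on $M$. We write $a\asymp b$ for $cb\le a\le Cb$.

For $v\in\mathbb H$, set
$$\|v\|_{-1,M}^2:=((-\Delta_M)^{-1}v,v)=\sup_{w}\frac{(v,w)^2}{\int M|\nabla w|^2},$$
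where $w$ ranges over the nonconstant functions in $H^1(\Omega)$.

**Definition 2.1** (mobility constant). $\Lambda(M)$ is the least number such that
$$(v,w)^2\le\Lambda(M)\,\|\nabla v\|^2\int M|\nabla w|^2\qquad\forall v\in\mathbb H,\ w\in H^1(\Omega).$$

Let $\mathcal A:=-\Delta+(-\Delta_M)^{-1}$, so that $G''(v)=\mathcal A+3v^2$.

**Lemma 2.2** (bounds on the Hessian). There is $\mu>0$, and for every $R>0$ there is $C_R$, both independent of $M$, such that
$$\mu\mathcal L\le-\Delta\le\mathcal L,\qquad -\Delta\le\mathcal A\le(1+\Lambda(M))(-\Delta),$$
and $\mathcal A\le G''(v)\le\mathcal A+C_R(-\Delta)$ whenever $\|\nabla(v-u)\|\le R$.

*Proof.* The first two statements follow from the Poincaré inequality and Definition 2.1. Since $G(u)\le G(u_\star)$ and $G(u_\star)$ does not depend on $M$, we have $\|\nabla u\|\le C$. The embedding $H^1\subset L^4$ gives the last statement. ∎

**Lemma 2.3** (one exact step). Let $a\mathcal Q\le G''\le b\mathcal Q$ on the segment $[u,v]$, with $a>0$, and let $0<\beta\le1/b$. Then
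$$\|v-\beta\mathcal Q^{-1}G'(v)-u\|_{\mathcal Q}\le(1-\beta a)\|v-u\|_{\mathcal Q},\qquad\|\mathcal Q^{-1}G'(v)\|_{\mathcal Q}\le b\|v-u\|_{\mathcal Q}.$$

*Proof.* Write $G'(v)=H(v-u)$, where $H$ is the average of $G''$ over the segment. The operator $\mathcal Q^{-1}H$ is $\mathcal Q$-self-adjoint, with spectrum in $[a,b]$. ∎

## 3. The outer rate of PPGD

We first replace $1/\inf M$ by $\Lambda(M)$ in the convergence theory of [15].

**Theorem 3.1** (convergence of PPGD). Let $\|v_0-u\|_{\mathcal L}\le R$, $L:=1+C_R+\Lambda(M)$ and $0<\beta\le1/L$. If $\|\eta_k\|_{\mathcal L^{-1}}\le\varepsilon\le\mu R$ for all $k$, then the iterates (1.1) satisfy $\|v_k-u\|_{\mathcal L}\le R$ and
$$\|v_k-u\|_{\mathcal L}\le(1-\beta\mu)^k\|v_0-u\|_{\mathcal L}+\varepsilon/\mu.$$

*Proof.* On the ball $\|v-u\|_{\mathcal L}\le R$ we have $\mu\mathcal L\le G''\le L\mathcal L$. If $v_k$ lies in this ball, Lemma 2.3 gives
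$$\|v_{k+1}-u\|_{\mathcal L}\le(1-\beta\mu)\|v_k-u\|_{\mathcal L}+\beta\varepsilon\le R.$$
Conclude by induction. ∎

We say that a pair $(\mathcal Q,\beta)$ has *local rate* $\rho$ if there is $C'$ such that the exact iteration $v_{k+1}=v_k-\beta\mathcal Q^{-1}G'(v_k)$ satisfies
$$\|v_k-u\|_{\mathcal Q}\le C'\rho^k\|v_0-u\|_{\mathcal Q}$$
for all $k$ and all $v_0$ near $u$. The neighborhood and $C'$ may depend on all the data. For $\rho<1$, we use $1/(1-\rho)$ as the measure of the number of iterations per digit.

A preconditioner is *translation invariant* if its norm is. This covers all Fourier multipliers that are preconditioners, including those tuned to $M$.

**Theorem 3.2** (no Fourier multiplier does better). Assume that $M\ge m_0>0$ on a ball of radius $r_0$. If $\mathcal Q$ is translation invariant and $(\mathcal Q,\beta)$ has local rate $\rho$, then
$$1-\rho\le C/\Lambda(M),$$
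where $C$ depends on $m_0$ and $r_0$ but not on $\mathcal Q$ or $\beta$. Moreover, if $(\mathcal L,\beta)$ has a local rate $\rho\le1$, then $\beta\le2/(\mu\Lambda(M))$.

*Proof.* Let $a\le b$ be the extreme points of the spectrum of $\mathcal Q^{-1}G''(u)$. Differentiating $v_k$ with respect to $v_0$ at $u$ gives $\|(I-\beta\mathcal Q^{-1}G''(u))^k\|\le C'\rho^k$. Hence
$$\rho\ge\max\{|1-\beta a|,|1-\beta b|\}\ge1-2a/b.$$
For $\mathcal Q=\mathcal L$ we have $b\ge\mu\Lambda(M)$, which proves the last claim. It remains to show that $b/a\ge c\Lambda(M)$.

Choose $v$ with $\|\nabla v\|=1$ and $\|v\|_{-1,M}^2\ge\Lambda(M)/2$. Then $\psi:=(-\Delta)^{-1}v$ satisfies $\|\psi\|_{H^3}\le C$. Take a fixed smooth partition of unity $\{\chi_i\}$, each member supported in a ball of radius $r_0$. The functions $v_i:=-\Delta(\chi_i\psi)\in\mathbb H$ sum to $v$, so one of them satisfies $\|v_i\|_{-1,M}^2\ge c\Lambda(M)$.

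Translate this $\chi_i\psi$ to a function $\tilde\psi$ supported in the ball where $M\ge m_0$, and let $\tilde v:=-\Delta\tilde\psi$. Since $(\tilde v,w)=(\nabla\tilde\psi,\nabla w)$, we have $\|\tilde v\|_{-1,M}^2\le\|\nabla\tilde\psi\|^2/m_0$. Thus $\langle G''(u)\tilde v,\tilde v\rangle\le C$. Because $\|\tilde v\|_{\mathcal Q}=\|v_i\|_{\mathcal Q}$,
$$\frac ba\ge\frac{\langle G''(u)v_i,v_i\rangle}{\langle G''(u)\tilde v,\tilde v\rangle}\ge c\Lambda(M).\qquad∎$$

## 4. Smooth degenerate mobilities

In this section $g\in C^\infty(\Omega)$ is not identically zero, $M_\delta$ is given by (1.2), and $Z:=\{g=0\}$. Theorem 3.2 applies to $M_\delta$ with $m_0$ and $r_0$ independent of $\delta$.

### 4.1. A criterion for robustness

**Definition 4.1** (admissible degeneracy). The function $g$ is *admissible* if both of the following hold.

- (C1) The set $\Omega\setminus Z$ is connected.
- (C2) At each $z\in Z$ with $\nabla^2g(z)=0$, the quartic term of the Taylor expansion of $g$ cannot be written as a function of two linear forms.

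For $d=2$, condition (C2) says that the Hessian is nonzero on $Z$. For $d=3$, it allows $x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2$ but excludes $x_1^4+x_2^4+x_3^6$.

Under (C1), $g$ does not change sign, and we then assume $g\ge0$. In that case $\nabla g=0$ on $Z$, and the cubic Taylor term vanishes on
$$Z_4:=\{z\in Z\mid\nabla^2g(z)=0\}.$$
Let $\omega:=\operatorname{dist}(\cdot,Z_4)$, with $\omega\equiv1$ if $Z_4$ is empty.

**Lemma 4.2** (degenerate Hardy inequality). If $g$ is admissible, then $Z_4$ is finite and
$$\inf_{s\in\mathbb R}\|\omega(w-s)\|^2\le C\int g|\nabla w|^2\qquad\forall w\in H^1(\Omega). \tag{4.1}$$
Consequently, $\sup_\delta\Lambda(M_\delta)<\infty$.

*Proof.* We construct a vector field $X\in C^1$ such that
$$|X|\le C\omega\sqrt g\ \text{ on }\Omega,\qquad\nabla\cdot X\ge c\,\omega^2\ \text{ near }Z. \tag{4.2}$$

Let $z\in Z_4$, so that $d=3$, and place the origin at $z$. Then $g=P+O(|x|^5)$ with a quartic form $P\ge0$. We claim that $\Delta P(e)>0$ whenever $e\ne0$ and $P(e)=0$.

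If not, the positive semidefinite matrix $\nabla^2P(e)$ vanishes. Since $P\ge0$, the cubic term of $P$ at $e$ vanishes too, and so $P(e+h)=P(h)$ for all $h$. By homogeneity, $P$ is invariant under all translations along $e$. This contradicts (C2).

By compactness of the sphere, there is therefore $\kappa_z>0$ with $\Delta P+5\kappa_zP/|x|^2\ge c|x|^2$. Euler's identity now gives, near $z$,
$$\nabla\cdot\Big(\nabla g+\kappa_zg\frac{x}{|x|^2}\Big)=\Delta g+\kappa_z\frac{x\cdot\nabla g+g}{|x|^2}\ge\frac c2|x|^2. \tag{4.3}$$
The middle expression would vanish at any other point of $Z_4$. Hence the closed set $Z_4$ is discrete, and so finite.

Take cutoffs $\chi_z$ with small disjoint supports, equal to one near $z$, and set
$$X:=\nabla g+g\sum_{z\in Z_4}\kappa_z\chi_z\frac{x-z}{|x-z|^2}.$$
This field is $C^1$, since $g$ vanishes to fourth order on $Z_4$. On $Z\setminus Z_4$ we have $\nabla\cdot X=\Delta g>0$. Together with (4.3) and compactness, this proves the second bound in (4.2).

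For the first bound, fix $x\notin Z_4$. There is $C_1$, independent of $x$, such that $|\nabla g(x)|\le C_1\omega(x)^3$, and $|\nabla^2g|\le C_1\omega(x)^2$ on the ball of radius $\omega(x)$ about $x$. The vector $h=-\nabla g(x)/(C_1\omega(x)^2)$ has length at most $\omega(x)$, so
$$0\le g(x+h)\le g(x)-\frac{|\nabla g(x)|^2}{2C_1\omega(x)^2}.$$
Thus $|\nabla g|\le C\omega\sqrt g$. Also $g/\omega\le C\omega\sqrt g$, because $g\le C\omega^4$. This proves (4.2).

Let $K\subset\Omega\setminus Z$ be a compact set outside which $\nabla\cdot X\ge c\,\omega^2$. Integrating by parts,
$$c\|\omega w\|^2\le-2\int wX\cdot\nabla w+C\int_Kw^2\le C\|\omega w\|\,\|\sqrt g\,\nabla w\|+C\int_Kw^2.$$
Therefore
$$\|\omega w\|^2\le C\int g|\nabla w|^2+C\int_Kw^2. \tag{4.4}$$
By (C1), $K$ lies in a connected finite union of open balls whose closures avoid $Z$. The Poincaré inequality on this union gives $s\in\mathbb R$ with $\int_K(w-s)^2\le C\int g|\nabla w|^2$. Applying (4.4) to $w-s$ yields (4.1).

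Finally, $\|v/\omega\|\le C\|\nabla v\|$ for $v\in\mathbb H$. This is the Poincaré inequality if $Z_4$ is empty, and the three-dimensional Hardy inequality otherwise. Since $(v,w)=(v,w-s)$ and $g\le M_\delta$, the bound on $\Lambda(M_\delta)$ follows. ∎

**Lemma 4.3** (two obstructions). If (C1) fails, then $\Lambda(M_\delta)\ge c\log(1/\delta)$. If (C1) holds and (C2) fails, then $\Lambda(M_\delta)\ge c\log^2(1/\delta)$.

*Proof.* Put $J:=\log(1/\delta)$. We may assume that $\delta$ is small.

Suppose that $\Omega\setminus Z$ has distinct components $U$ and $V$. The function $w:=\mathbf 1_U\log(1+|g|/\delta)$ is Lipschitz, and
$$\int M_\delta|\nabla w|^2\le\int\frac{|\nabla g|^2}{|g|+\delta}=-\int\Delta g\,\operatorname{sgn}(g)\log\Big(1+\frac{|g|}\delta\Big)\le CJ.$$
Let $v$ be the difference of two fixed nonnegative bumps of unit mass, supported in $U$ and in $V$. Then $(v,w)\ge cJ$, and so $\Lambda(M_\delta)\ge cJ$.

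Suppose now that $g\ge0$ and that (C2) fails at the origin. In suitable orthonormal coordinates $x=(y,t)\in\mathbb R^2\times\mathbb R^{d-2}$, we have $g\le C(|y|^4+|x|^5)$. Fix nonnegative, nonzero functions $\varphi\in C_c^\infty(\frac15,\frac14)$ and $\chi\in C_c^\infty(-1,1)$. With $s:=\delta^{1/5}$, define
$$\phi(y,t):=\varphi\big(J^{-1}\log(1/|y|)\big)\,\chi(t/s),$$
omitting the last factor if $d=2$.

On the support of $\phi$ we have $|t|\le s$ and $\delta^{1/4}\le|y|\le s\delta^{a}$, for some fixed $a>0$. Hence $M_\delta\le C|y|^4$ there. Polar coordinates in $y$ give
$$\int\frac{\phi^2}{|y|^2}\asymp\int\frac{\phi}{|y|^2}\asymp Js^{d-2},\qquad\|\nabla\phi\|^2\le C(J^{-1}+\delta^{2a})s^{d-2}.$$
Take $v:=\phi-\int\phi$ and $w:=\phi/|y|^2$. Since $\int\phi\to0$ as $\delta\to0$,
$$(v,w)\ge cJs^{d-2},\qquad\|\nabla v\|^2\le CJ^{-1}s^{d-2},\qquad\int M_\delta|\nabla w|^2\le CJs^{d-2}.$$
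Therefore $\Lambda(M_\delta)\ge cJ^2$. ∎

**Theorem 4.4** (characterization of robustness). Let $g\not\equiv0$ be smooth, and fix $f$ and $u_\star$. The following are equivalent for the mobilities $M_\delta$.

1. The function $g$ is admissible.
2. There are $\beta>0$ and $\rho<1$ such that $(\mathcal L,\beta)$ has local rate $\rho$ for every $\delta$.
3. There is $\rho<1$ such that, for every $\delta$, some translation invariant $\mathcal Q_\delta$ and some $\beta_\delta>0$ have local rate $\rho$.

If they hold, Theorem 3.1 applies with $L$ independent of $\delta$. If they fail, every local rate of every translation invariant preconditioner satisfies $1-\rho\le C/\log(1/\delta)$.

*Proof.* Lemma 4.2 and Theorem 3.1 show that 1 implies 2, and 2 clearly implies 3. If 1 fails, Lemma 4.3 and Theorem 3.2 give the stated bound, which rules out 3. ∎

### 4.2. Growth outside the robust regime

**Proposition 4.5** (order of vanishing).

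1. We always have $\Lambda(M_\delta)\le C/\delta$. If $Z$ has an interior point, then $\Lambda(M_\delta)\asymp1/\delta$.
2. If $Z\ne\emptyset$ and $\nabla g\ne0$ on $Z$, then $\Lambda(M_\delta)\asymp\log(1/\delta)$.
3. If all zeros of $g$ have order at most $m$, where $m\ge2$, then $\Lambda(M_\delta)\le C\delta^{1/m-1}$. This order is attained by $g=\sin^m(2\pi x_1)$.

*Proof.* The upper bound in 1 is immediate. For the lower bound, take $v=w$ supported in $Z$.

For the other upper bounds, let $\Theta$ be $\log(1/\delta)$ in case 2 and $\delta^{1/m-1}$ in case 3. Let $z\in Z$ have order $k$. For almost every orthonormal basis $\{e_i\}$ we have $\partial_{e_i}^kg(z)\ne0$ for all $i$. Thus $|\partial_{e_i}^kg|\ge c$ on a small cube $Q$ about $z$, aligned with such a basis.

We use the sublevel estimate [4]: if $|h^{(k)}|\ge c$ on an interval, then $\{|h|\le s\}$ has measure at most $C_k(s/c)^{1/k}$. It gives $\int dt/M_\delta\le C\Theta$ on every segment of $Q$ parallel to some $e_i$. By Cauchy–Schwarz, the squared oscillation of $w$ on such a segment is at most $C\Theta\int M_\delta|\partial_{e_i}w|^2dt$. Averaging $w$ in one direction at a time, we obtain
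$$\inf_s\int_Q(w-s)^2\le C\Theta\int_QM_\delta|\nabla w|^2.$$
The same holds on small cubes about points outside $Z$. Chaining a finite cover of $\Omega$ by such cubes gives $\Lambda(M_\delta)\le C\Theta$.

In case 2, $g$ changes sign, so Lemma 4.3 supplies the lower bound. For $g=\sin^m(2\pi x_1)$, let $s=\delta^{1/m}$ be small. Take $w(x_1)$ equal to $1$ on $[s,\frac12-s]$, equal to $0$ on $[\frac12+s,1-s]$, and affine in between. Then $\int M_\delta|\nabla w|^2\le C\delta/s$, while $(\sin2\pi x_1,w)\ge c$. ∎

### 4.3. The inner loop

In [15], the equation $-\Delta_Mw=\phi$ is solved by steepest descent with exact line search:
$$d_n=(-\Delta)^{-1}(\phi+\Delta_Mw_n),\qquad w_{n+1}=w_n+\alpha_nd_n,\qquad\alpha_n=\frac{\|\nabla d_n\|^2}{\int M|\nabla d_n|^2}. \tag{4.5}$$
The iteration stops if $d_n=0$. Its worst-case contraction factor tends to one as $\delta\to0$. However, PPGD only supplies right-hand sides in $\mathbb H$, and only needs the error to be small in a weak norm.

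**Proposition 4.6** (perturbations vanish uniformly in $\delta$). Assume (C1) and $Z_4=\emptyset$. For all $R,\varepsilon>0$ there is $N$, independent of $\delta$, with the following property. If $\phi,w_0\in\mathbb H$ and $\|\nabla\phi\|,\|\nabla w_0\|\le R$, then (4.5) with $M=M_\delta$ gives
$$\|w_N-(-\Delta_{M_\delta})^{-1}\phi\|\le\varepsilon.$$

*Proof.* For $\delta\in[0,\frac12]$, define
$$\Phi_\delta(w):=\tfrac12\int M_\delta|\nabla w|^2-(\phi,w),\qquad j_\delta(\phi):=\inf_{\mathbb H}\Phi_\delta.$$
By (4.1) with $\omega\equiv1$, each $\sqrt{-j_\delta}$ is a seminorm bounded by $C\|\phi\|$. Moreover, $j_\delta$ decreases to $j_0$ as $\delta\downarrow0$. The set $\{\phi\in\mathbb H\mid\|\nabla\phi\|\le R\}$ is compact in $L^2$. Given $\varepsilon'>0$, Dini's theorem therefore provides $\delta_1>0$ with $j_{\delta_1}-j_0\le\varepsilon'$ on this set.

Let $z$ minimize $\Phi_{\max\{\delta,\delta_1\}}$. Then $\|\nabla z\|\le CR/\delta_1$ and $\Phi_\delta(z)\le j_\delta(\phi)+\varepsilon'$. Convexity and the identity $\Phi_\delta(w_n)-\Phi_\delta(w_{n+1})=\frac12\alpha_n\|\nabla d_n\|^2$ give
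$$\|\nabla(w_{n+1}-z)\|^2\le\|\nabla(w_n-z)\|^2-2\alpha_n\big(\Phi_\delta(w_{n+1})-\Phi_\delta(z)\big).$$
Since $\alpha_n\ge c$ and $\Phi_\delta(w_n)$ decreases, summation yields
$$\Phi_\delta(w_N)-j_\delta(\phi)\le\varepsilon'+\frac{CR^2}{\delta_1^2N}.$$
By (4.1), the left side controls the squared $L^2$ error. Choose first $\varepsilon'$ and then $N$. ∎

## 5. The limit of acceleration

We now allow any mobility with $\delta\le M\le1$. Set $\mathcal T:=\mathcal L^{-1}\mathcal A$. This operator is self-adjoint for both the $\mathcal L$ and the $\mathcal A$ inner products, and $\mathcal T-I$ is compact.

**Definition 5.1** (span method). Starting from $v_0$, a *span method* generates directions $p_1,p_2,\dots$. Each new direction is either $\mathcal L^{-1}G'(v_0+q)$ or $\mathcal Tq$, where $q$ is a linear combination of the previous directions. The output after $k$ steps is $v_0+q$, with $q$ a linear combination of $p_1,\dots,p_k$. The coefficients may depend on all the data.

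Each step uses one exact solve with $\Delta_M$ and one with $\mathcal L$. The class contains unperturbed PPGD, momentum methods and nonlinear conjugate gradients.

**Theorem 5.2** (upper bound). Let $\delta\le M\le1$, $R>0$ and $0<\varepsilon\le1/2$. There is a span method, with coefficients independent of $v_0$, that reduces $\|\cdot-u\|_{\mathcal A}$ by the factor $\varepsilon$ from every $v_0$ with $\|v_0-u\|_{\mathcal A}\le R$. It takes at most
$$C\,\delta^{-d/(2d+4)}\log(1/\varepsilon)$$
steps, where $C$ depends on $R$ but not on $M$.

*Proof.* Let $k_0:=\delta^{-1/(2d+4)}$ and $n:=k_0^d$. The Fourier modes of frequency larger than $k_0$ span a subspace of codimension at most $Cn$. Since $(-\Delta_M)^{-1}\le\delta^{-1}(-\Delta)^{-1}$, on this subspace
$$\mathcal A\le(1+\delta^{-1}k_0^{-4})\mathcal L\le2n^2\mathcal L.$$
By the min–max principle, the spectrum of $\mathcal T$ lies in $[\mu,2n^2]$, except for at most $Cn$ larger eigenvalues $t_i$.

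Put $L:=1+C_R$. Multiply $\prod_i(1-t/t_i)$ by a Chebyshev polynomial for $[\mu,2n^2]$, normalized at zero. This gives a polynomial $\pi$ of degree at most $Cn$, with $\pi(0)=1$ and $|\pi|\le1/(2L)$ on the spectrum. The vector
$$z:=(I-\pi(\mathcal T))\mathcal A^{-1}G'(v)$$
is a polynomial in $\mathcal T$ applied to $\mathcal L^{-1}G'(v)$, so it costs at most $Cn$ steps.

On the ball $\|v-u\|_{\mathcal A}\le R$ we have $\mathcal A\le G''\le L\mathcal A$. Lemma 2.3 gives
$$\|v-z/L-u\|_{\mathcal A}\le\Big(1-\frac1L+\frac1{2L}\Big)\|v-u\|_{\mathcal A}.$$
Repeat this update $O(L\log(1/\varepsilon))$ times. ∎

In exact arithmetic, $z$ may be replaced by the preconditioned conjugate gradient iterate of the same degree for $\mathcal Az=G'(v)$, so the eigenvalues need not be known. The choice $v_0=u_\star$ is allowed with $R$ independent of $M$, because $\frac12\|u_\star-u\|_{\mathcal A}^2\le G(u_\star)-G(u)\le C$.

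For the lower bound we show that almost as many outlying eigenvalues can be placed at will.

**Lemma 5.3** (prescribed eigenvalues). There is $c_1>0$ such that the following holds for all small $\delta$. Let
$$1\le n\le c_1\big(\delta\log^4(1/\delta)\big)^{-d/(2d+4)},\qquad\tau_0,\dots,\tau_n\in[3,3n^2].$$
Then there is a piecewise constant mobility, $\delta\le M\le1$, for which $\mathcal T$ has an eigenvalue within $C\delta^5$ of each $\tau_j$.

*Proof.* Choose $n+1$ disjoint balls in $\Omega$ of radius $r:=n^{-1/d}/8$, and set $M=1$ outside them. Note that $r\ge\delta$ and $3n^2\le1/\delta$. We treat one ball $D$, centered at the origin, and its target $\tau=\tau_j$.

*Step 1: a Dirichlet problem.* In $D$, put $M=\theta\in[\delta,1]$ for $|x|<r/4$ and $M=1$ elsewhere. Fix a spherical harmonic $Y$ of degree $l:=\lceil20\log_2(1/\delta)\rceil$. Let $S\subset H_0^1(D)$ consist of the functions $h(|x|)Y(x/|x|)$. They have mean zero, and
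$$l^2\int_D\frac{v^2}{|x|^2}\le\int_D|\nabla v|^2\qquad\forall v\in S. \tag{5.1}$$
For $v\in S$, let $\psi,w\in H_0^1(D)$ solve $-\Delta\psi=v$ and $-\Delta_Mw=v$. Both lie in $S$, since $M$ is radial. Define
$$t(\theta):=\sup_{0\ne v\in S}\frac{\|\nabla v\|^2+(w,v)}{\|\nabla v\|^2+\gamma\|v\|^2+\lambda(\psi,v)}.$$
This is continuous in $\theta$, and (5.1) gives $t(1)\le2$.

Now take $v=\chi(|x|/r)Y$, with a fixed bump $\chi$ supported in $(\frac18,\frac14)$. Then $\|\nabla v\|^2\le Cl^2r^{-2}\|v\|^2$. For $\theta=\delta$ we have $(w,v)\ge\|v\|^4/(\delta\|\nabla v\|^2)$, while the denominator is at most $C\|\nabla v\|^2$. Hence
$$t(\delta)\ge\frac{c\,r^4}{\delta\,l^4}\ge3n^2,$$
provided $c_1$ is small. We may thus fix $\theta$ with $t(\theta)=\tau$.

The two forms in the quotient differ by a compact form, and $\tau>1$, so the supremum is attained. Normalize a maximizer by $\|\nabla v\|=1$. It satisfies
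$$-(\tau-1)\Delta v+\tau\gamma v+\tau\lambda\psi=w\quad\text{in }D. \tag{5.2}$$

*Step 2: decay.* Let $U:=(v,w,\psi)$, so that $\|U\|\le C/\delta$. On $r/4<|x|<r$ we have $M=1$. Since $\tau\ge3$, the three equations give $|\Delta U|\le C_0|U|$ there, with $C_0$ depending only on $\lambda$ and $\gamma$.

Let $\zeta$ be the radial function that vanishes for $|x|\le r/4$, rises affinely to $1$ at $|x|=r/3$, and equals $(3|x|/r)^{l/2}$ beyond. Testing with $\zeta^2U$ gives
$$\|\nabla(\zeta U)\|^2\le\int_D\big(|\nabla\zeta|^2+C_0\zeta^2\big)|U|^2\le\frac{144}{r^2}\|U\|^2+\frac{l^2}2\int_D\frac{\zeta^2|U|^2}{|x|^2}$$
for small $\delta$. By (5.1), the last term can be absorbed, and so $\|\nabla(\zeta U)\|\le C\delta^{-2}$.

On $D':=\{2r/3<|x|<r\}$ we have $\zeta\ge2^{l/2}\ge\delta^{-10}$ and $|\nabla\zeta|=l\zeta/(2|x|)$. Using (5.1) again, we obtain
$$\|U\|_{H^1(D')}\le C\delta^8. \tag{5.3}$$

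*Step 3: transfer to the torus.* Take a radial cutoff, compactly supported in $D$ and equal to one for $|x|\le2r/3$, whose derivatives of order $i\le2$ are $O(r^{-i})$. Multiply $U$ by it and extend by zero, to get $\tilde v,\tilde w,\tilde\psi\in\mathbb H$.

Since $M=1$ on $D'$, estimate (5.3) shows that these functions satisfy $-\Delta\tilde\psi=\tilde v$ and $-\Delta_M\tilde w=\tilde v$ up to $L^2$ errors of size $C\delta^6$. They satisfy (5.2) up to an error of size $C\tau\delta^6$. This holds whatever the mobility is in the other balls. As $M\ge\delta$, it follows that
$$\|(-\Delta)^{-1}\tilde v-\tilde\psi\|\le C\delta^6,\qquad\|(-\Delta_M)^{-1}\tilde v-\tilde w\|\le C\delta^5.$$
Therefore $\|(\mathcal T-\tau)\tilde v\|_{\mathcal L}=\|(\mathcal A-\tau\mathcal L)\tilde v\|_{\mathcal L^{-1}}\le C\delta^5$, while $\|\tilde v\|_{\mathcal L}\ge1/2$. So $\mathcal T$ has a spectral point within $C\delta^5$ of $\tau$. It exceeds one, and hence is an eigenvalue. ∎

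**Theorem 5.4** (lower bound). Let $f=u_\star=0$, so that $u=0$. For every small $\delta$ there is a piecewise constant mobility, $\delta\le M\le1$, with the following property. For every $B>0$ there are arbitrarily small $v_0\ne0$ such that the output $v$ of any span method with coefficients in $[-B,B]$, after at most
$$n:=\Big\lfloor c_1\big(\delta\log^4(1/\delta)\big)^{-d/(2d+4)}\Big\rfloor$$
steps, satisfies $\|v-u\|_{\mathcal A}\ge\frac16\|v_0-u\|_{\mathcal A}$.

*Proof.* Take the Chebyshev extremal points of $[3,3n^2]$,
$$\tau_j:=3+3(n^2-1)\sin^2\frac{j\pi}{2n},\qquad0\le j\le n.$$
For $n\ge2$, their mutual distances are at least $2$. The weights $\prod_{i\ne j}\tau_i/(\tau_i-\tau_j)$, which extrapolate polynomials of degree $n$ to zero, alternate in sign. Applying them to the Chebyshev polynomial shows that their absolute values sum to
$$\cosh\Big(n\log\frac{n+1}{n-1}\Big),$$
which tends to $\cosh2<4$ as $n\to\infty$.

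Lemma 5.3 gives a mobility with eigenvalues $\tilde\tau_j=\tau_j+O(\delta^5)$. The corresponding weights $b_j$ differ from the previous ones by factors $1+O(n\delta^5)$. Thus $\sigma:=\sum_j|b_j|\le5$ for small $\delta$.

Let $\phi_j$ be $\mathcal A$-orthonormal eigenvectors for the $\tilde\tau_j$, and put $e:=\sum_j|b_j|^{1/2}\phi_j$. Then $\|e\|_{\mathcal A}^2=\sigma$. If $\deg\pi\le n$ and $\pi(0)=1$, then
$$1=\sum_jb_j\pi(\tilde\tau_j)\le\sigma^{1/2}\|\pi(\mathcal T)e\|_{\mathcal A},\qquad\text{so}\qquad\|\pi(\mathcal T)e\|_{\mathcal A}\ge\tfrac15\|e\|_{\mathcal A}. \tag{5.4}$$

Now start from $v_0=se$, with $s>0$ small. We have $G'(v)=\mathcal Av+v^3$. By induction, the direction $p_k$ lies within $O(s^3)$ of $\operatorname{span}\{\mathcal Te,\dots,\mathcal T^ke\}$. The implied constant depends on $M$, $n$ and $B$, but not on the method. The output is therefore $s\pi(\mathcal T)e+O(s^3)$, with $\pi$ as in (5.4). The claim follows for small $s$. ∎

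**Remark 5.5** (the linearized problem). The bound $B$ serves only to control the cubic term. For the linear equation $\mathcal Av=b$, estimate (5.4) applies to every Krylov method preconditioned by $\mathcal L$, with no restriction on its coefficients.

## 6. Application: The mobility $\sqrt{(1-u_\star^2)^2+\delta^2}$

Let $d=2$ and $g=1-u_\star^2$. Up to a translation, the datum of [15, Section 5.1] is
$$u_\circ:=\frac{b-\bar b}{e^2-\bar b},\qquad b=\exp(\cos2\pi x_1+\cos2\pi x_2),\qquad\bar b=\int b.$$
Since $1<\bar b<\cosh^21$, we have $-\frac12<u_\circ\le1$. The value $1$ is taken at a single nondegenerate maximum, and all other critical values are negative.

Thus $u_\star=u_\circ$ satisfies (C1) and $Z_4=\emptyset$. Run PPGD with the inner iteration (4.5) started at $v_k$, as in [15]. Theorem 3.1 keeps $v_k$ bounded, and Proposition 4.6 then controls $\eta_k$. Given $\varepsilon>0$ and $v_0$, we can therefore choose the step size and the numbers of outer and inner iterations independently of $\delta$, so that the final error is at most $\varepsilon$.

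This behavior depends on the datum. Theorems 3.1 and 3.2, Lemma 4.2 and Proposition 4.5 give the following orders for the number of outer iterations per digit. Each is attained by $\mathcal L$, and none can be lowered by another translation invariant preconditioner.

| Datum $u_\star$ | Set where $\lvert u_\star\rvert=1$ | Iterations per digit |
|---|---|---|
| $a\,u_\circ$, $0<a\le1$ | empty or one point | $O(1)$ |
| $a\,u_\circ$, $1<a<2$ | a closed curve | $\asymp\log(1/\delta)$ |
| $\cos2\pi x_1$ | two circles | $\asymp\delta^{-1/2}$ |
| smooth, equal to $1$ on an open set | contains a disc | $\asymp\delta^{-1}$ |

For every $a>1$, the function $1-a^2u_\circ^2$ changes sign. Lemma 4.3 and Theorem 3.2 then show that each fixed $\beta$, including the value $\beta=1$ used in [15], is linearly unstable once $\delta$ is small enough.

## 7. Conclusion

For smooth data, the outer loop of PPGD is insensitive to the regularization of the mobility exactly when (C1) and (C2) hold. These conditions cover the experiment of [15]. They fail when $|u_\star|$ exceeds one somewhere or equals one on an open set. In the latter case the bound $O(1/\delta)$ of [15] is optimal for constant step gradient descent with any translation invariant preconditioner.

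With the preconditioner $\mathcal L$ and exact inner solves, span methods with bounded coefficients lower the worst case to $\delta^{-d/(2d+4)}$, and no further except for logarithms. We leave open whether the logarithm in Theorem 5.4 can be removed, and whether that theorem holds for Fourier multipliers tuned to $M$.
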